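\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx,amsmath,amssymb}
\def\reals{{\mathbb R}}
\def\0{\mathbf{0}}
\def\1{\mathbf{1}}
\def\T{^{\top}}
\def\eps{\varepsilon}
\def\wl{w_{\mathsf l}}
\def\wrt{w_{\mathsf r}}
\def\wb{w_{\mathsf b}}
\def\wt{w_{\mathsf t}}
\def\proof{\noindent{\em Proof.\enspace}}
\def\endproof{\hfill$\Box$\par\medbreak}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Communication in Unit Vector Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Savani and von Stengel (2016) studied ``unit vector games'', in which the
payoffs of one player define a polytope and the payoffs of the other player
label its facets. We ask how many bits the players must exchange to find an
exact Nash equilibrium if each knows only his or her own payoffs. For
nondegenerate $m\times n$ unit vector games with $m\le n$, the answer is
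$\Theta(\log^2 n)$ for two rows (essentially a known result on connectivity),
between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$ for three rows, and
$\Theta(n\log m)$ for $m\ge4$ rows. So from four rows on, no protocol, even a
randomized one, improves by more than a constant factor on sending all the
labels. The upper bounds for two and three rows hold for all nondegenerate
bimatrix games.
\end{abstract}

\section{Introduction}

A unit vector game is an $m\times n$ bimatrix game $(A,B)$ in which every
column of $A$ is a unit vector. These games go back to Balthasar (2009) and
include the imitation games of McLennan and Tourky (2010). Savani and von
Stengel (2016) use them to describe a game by a single labeled polytope. The
matrix $B$ gives the polytope, the matrix $A$ gives the labels of its facets,
and the equilibria correspond to the completely labeled vertices other than
the origin.

The two ingredients of this description belong to different players. Suppose
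that payoffs are private, so that player~2 knows the polytope and player~1
knows the labels. How much do they have to tell each other to find a
completely labeled vertex? Player~1 can send all labels with about $n\log m$
bits. When $m$ is small, one may hope for much less. An equilibrium of a
nondegenerate game uses at most $m$ columns, so its supports can be named with
$O(m\log n)$ bits, and the players can then check them separately.

The communication needed to reach an equilibrium was first studied by Conitzer
and Sandholm (2004) and Hart and Mansour (2010), because it bounds the speed of
any adjustment process in which players know only their own payoffs.
Babichenko and Rubinstein (2017) proved the first polynomial lower bound for
mixed equilibria of bimatrix games. G\"o\"os and Rubinstein (2018) improved it
to $N^{a+b-o(1)}$ for $N^a\times N^b$ games with constants $a,b>0$. These
bounds hold even for approximate equilibria, but they need many strategies for
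both players. For games where one player has a constant number of strategies,
Goldberg and Marmolejo-Coss\'io (2018) bound the number of best-response
queries that suffice for an approximate equilibrium. Our question is also a
two-party form of Sperner's lemma, with one party holding the triangulation
and the other the coloring. Ganor, Karthik, and P\'alv\"olgyi (2021) consider
a different form, in which the triangulation is public and each party holds
some of the color classes. There, $O(\log^2n)$ bits suffice up to dimension
four.

Our main result (Theorem~\ref{t-main}) gives the following bounds for finding
an exact equilibrium of a nondegenerate unit vector game.
\[
\begin{array}{c|c|c}
\text{rows} & \text{lower bound (randomized)} &
\text{upper bound (deterministic)}\\ \hline
m=2 & \Omega(\log^2 n) & O(\log^2 n)\\
m=3 & \Omega(\sqrt n) & O(\sqrt n\log n)\\
4\le m\le n & \Omega(n\log m) & O(n\log m)
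\end{array}
\]
The lower bounds use only integer payoffs of $O(\log n)$ bits. The first two
upper bounds hold for all nondegenerate bimatrix games. Four is therefore the
smallest number of rows for which such games need communication linear in~$n$.
The first line of the table is a known result in disguise, due to Karchmer and
Wigderson (1990) and Raz and Wigderson (1989). In the second line a logarithmic
gap remains, which we have not closed. The third line is tight, with constants
that depend on neither $m$ nor~$n$. A variant of its proof gives the bound
$\Theta(mn)$, again for all $4\le m\le n$, for possibly degenerate games in
which $A$ has entries $0,1,2$ (Theorem~\ref{t-general}).

The reason for the threshold is geometric. With three rows, the polytope has a
planar graph and hence small separators, which we use as Friedl, Ivanyos,
Santha, and Verhoeven (2009) do for Sperner's lemma. For the lower bounds we
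draw a network of ``wires'' into the mixed strategy simplex of player~1.
Player~1 decides which wires carry flow, and player~2 decides how they are
connected. With three rows, the simplex is a triangle and each crossing of two
wires costs extra columns. With four rows, wires can pass over each other, and
a straight wire of any length costs only a constant number of columns. The
encoding of paths by colorings follows Papadimitriou (1994) and Chen and Deng
(2009). What has to be added is that the number of columns stays linear, that
the labels depend only on the input of player~1, and that the best-response
regions depend only on the input of player~2.

Section~\ref{s-comm} describes the model, the protocols, and a way to prescribe
best-response regions. Section~\ref{s-hard} contains the lower bounds. At its
end we show that the labeled dual cyclic polytopes of Savani and von Stengel,
which are hard for pivoting, need only $O(m\log^2n)$ bits.

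\section{Labeled polytopes and communication}
\label{s-comm}

Section~\ref{s-model} fixes the notation and the model. In
Section~\ref{s-upper} we obtain protocols for two and three rows by projecting
the paths of Lemke and Howson (1964) to one polytope. Section~\ref{s-boxes}
shows how to make best-response regions approximate a partition into boxes.

\subsection{Unit vector games and protocols}
\label{s-model}

Let $[n]=\{1,\ldots,n\}$. Logarithms are binary, and distances refer to the
maximum norm. Consider an $m\times n$ game $(A,B)$, and let $X$ be the set of
mixed strategies of the row player~1. After adding constants if necessary, $A$
and $B\T$ are nonnegative and have no zero column, so that
\[
P=\{x\in\reals^m\mid x\ge\0,~B\T x\le\1\},\qquad
Q=\{y\in\reals^n\mid Ay\le\1,~y\ge\0\}
\]
are polytopes. A point of either polytope has label $k\in[m+n]$ if its $k$th
inequality is tight. The Nash equilibria are, up to scaling, the pairs
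$(x,y)\ne(\0,\0)$ that are \emph{completely labeled}, that is, together have
all labels. The game is \emph{nondegenerate} if no mixed strategy has more pure
best responses than the size of its support. Then every vertex of $P$ has
exactly $m$ labels and every vertex of $Q$ exactly~$n$ (see von Stengel 2002).

In a \emph{unit vector game}, column $j$ of $A$ is a unit vector
$e_{\ell(j)}$, and we call row $\ell(j)$ the \emph{label of column}~$j$. The
equilibrium payoff to player~1 is positive. Hence, in every equilibrium,
\begin{equation}
\label{key}
\text{every played row is the label of a played column.}
\end{equation}

Player~1 knows $A$, player~2 knows $B$, and both know $m$ and~$n$. A protocol
\emph{solves} a class of games if, for each game in the class, the players end
up knowing the supports $I$ and $J$ of a Nash equilibrium. Its cost is the
worst-case number of bits exchanged. A \emph{randomized} protocol may use
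shared random bits and has to succeed with probability at least $2/3$ on every
game.

Given $I$ and $J$, player~2 can compute a strategy $x$ with support $I$ against
which all columns in $J$ are best responses. Every such $x$ is part of an
equilibrium. Our lower bounds use only that player~2 knows $I$ and~$J$. Because
$I$ can be sent with $m$ bits, they also hold if each player just has to learn
his or her own equilibrium strategy.

An \emph{$\eta$-best response} is a pure strategy whose payoff is within $\eta$
of the maximum. The following rounding step, which player~2 can perform alone,
takes care of degeneracy and of the size of the payoffs.

\begin{proposition}
\label{p-round}
Let $B$ be a real $m\times n$ matrix with entries in $[-Z,Z]$, where $Z\ge1$,
and let $0<\eta\le1$. There is a matrix $B'$ of positive integers of size
$O((m+n)Z/\eta)$ such that every best response under $B'$ is an $\eta$-best
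response under $B$, and every unit vector game $(A,B')$ is nondegenerate.
\end{proposition}

\proof
Take a prime $q$ with $m+n<q\le2(m+n)$. Define $c_{ij}\in[q-1]$ by
$(i+j)c_{ij}\equiv j \pmod q$, and let
\[
B'_{ij}=q\,\lceil 4(B_{ij}+Z)/\eta\rceil+c_{ij}\,.
\]
Then $\eta B'_{ij}/(4q)$ lies between $B_{ij}+Z$ and $B_{ij}+Z+\eta/2$, which
gives the claim on best responses.

Add to $B'$ a row of ones as row~$0$. Modulo $q$, the result is the Cauchy
matrix with entries $1/(i+j)$, with column $j$ multiplied by~$j$. All its
square submatrices are therefore nonsingular modulo $q$, and hence over the
reals. If $x\in X$ had support size $s$ and $s+1$ best responses with payoff
$v$, then $(-v,x)$ would give a left null vector of such a submatrix of order
$s+1$, which is impossible. Finally, each best response of player~1 is the
label of a played column, so there are not too many of those either.
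\endproof

We can always enlarge a unit vector game without changing its equilibria. An
extra row is the label of no column and is not played, by (\ref{key}). An extra
column gets very low payoffs in~$B$. We call this \emph{padding}, and do it
before applying Proposition~\ref{p-round}.

\subsection{Protocols from projected Lemke--Howson paths}
\label{s-upper}

Consider any nondegenerate bimatrix game. An edge of $P$ has a set $L$ of $m-1$
labels. Call the edge \emph{active} if $1\notin L$ and some point of $Q$ has
all $n$ labels outside $L\cup\{1\}$. The active edges are the projections to
$P$ of the paths and cycles of Lemke and Howson for missing label~$1$ (compare
Savani and von Stengel 2016, Section~2.4). Player~1 can tell from $L$ alone if
the edge is active. So player~2 can \emph{test} an edge at a cost of
$O(m\log(m+n))$ bits. Call a vertex of $P$ \emph{odd} if it lies on an odd
number of active edges.

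\begin{proposition}
\label{p-odd}
In a nondegenerate game, a vertex $x$ of $P$ is odd if and only if $(x,y)$ is
completely labeled for some $y\in Q$.
\end{proposition}

\proof
Let $K$ be the set of labels of~$x$. Each edge at $x$ drops one label in~$K$.
If $1\in K$, only the edge that drops $1$ can be active. It is active exactly
when some point of $Q$ has all labels outside~$K$, as claimed.

If $1\notin K$, let $K'$ consist of the $n-1$ labels outside $K\cup\{1\}$. The
points of $Q$ with all labels in $K'$ form the empty set or an edge. Hence
there are zero or two labels $h\in K\cup\{1\}$ such that some point of $Q$ has
the labels $K'\cup\{h\}$. For $h\in K$, this condition says that the edge at
$x$ that drops $h$ is active. For $h=1$, it says that $x$ is part of a
completely labeled pair.
\endproof

\begin{theorem}
\label{t-upper}
Nondegenerate $2\times n$ games can be solved deterministically with
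$O(\log^2n)$ bits, and nondegenerate $3\times n$ games with $O(\sqrt n\log n)$
bits.
\end{theorem}

\proof
Player~2 looks for an odd vertex other than $\0$. He then announces its labels,
which determine both supports. He maintains a set $U$ of vertices such that all
edges leaving $U$ have been tested and an odd number of them are active. Then
$U$ contains an odd number of odd vertices. Because $\0$ is odd, he can start
with all vertices except $\0$, after testing the edges at~$\0$.

In each round, he partitions $U$ into $U_1,U_2,C$ with
$|U_1|,|U_2|\le\frac23|U|$ and no edge between $U_1$ and~$U_2$. He tests all
edges at vertices in~$C$. If one of these vertices is odd, he is done.
Otherwise $U_1$ or $U_2$ contains an odd number of odd vertices. All edges
leaving these two sets have been tested, so he knows which, and continues with
that set.

For $m=2$, the set $U$ is a path in a polygon and $C$ is a middle vertex, which
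gives $O(\log n)$ tests. For $m=3$, the graph of $P$ is planar, has degree
three, and has at most $2n+2$ vertices. The separator theorem of Lipton and
Tarjan (1979) provides a partition with $|C|\le\sqrt{8|U|}$. Summing the
geometric series gives $O(\sqrt n)$ tests.
\endproof

\subsection{Boxes as best-response regions}
\label{s-boxes}

A \emph{slicing} of depth $d\le3$ is a partition of the plane or of space into
closed, possibly unbounded \emph{boxes}, obtained as follows. Cut at finitely
many integer values of one coordinate. Then cut each part at integer values of
a coordinate not yet used for that part, and so on, for $d$ levels. Different
parts may use different coordinates and different values. A box is thus given
by one interval at each level.

For cuts $z_1<\cdots<z_r$, number the intervals $I_0,\ldots,I_r$ in increasing
order, and let
\[
\psi_h(t)=(t-z_1)+\cdots+(t-z_h)\qquad(0\le h\le r).
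\]
The largest of these sums is the one that contains exactly the positive terms.
If $t\notin I_h$, then $\psi_h(t)$ omits a positive term, or includes a
negative term, whose absolute value is the distance from $t$ to~$I_h$. Hence
\begin{equation}
\label{psi}
\max_g\psi_g(t)-\psi_h(t)\ge\operatorname{dist}(t,I_h).
\end{equation}
For a box $\beta$, let $\psi^{\beta,l}(p)$ be the function $\psi_h$ of its
interval at level $l$, evaluated at the corresponding coordinate of~$p$. For a
weight $W$, define the affine function
\begin{equation}
\label{f}
f_\beta(p)=\sum_{l=1}^d W^{d-l}\,\psi^{\beta,l}(p).
\end{equation}
Its gradient depends only on $W$, the coordinates used, and the numbers $h$ of
the intervals. It does not depend on the positions of the cuts.

\begin{proposition}
\label{p-box}
Let $0<\eps\le1$ and $Z\ge1$. Suppose that $|\psi^{\beta,l}(p)|\le Z$ for all
$\beta$ and $l$, and that $W\ge8Z/\eps$. If $f_\beta(p)$ is within $\eps/2$ of
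the maximum over all boxes, then $p$ has distance at most $\eps$ from~$\beta$.
\end{proposition}

\proof
Suppose that at some level $l$, the coordinate of $p$ has distance more than
$\eps$ from the interval of~$\beta$. Take a box $\beta'$ that agrees with
$\beta$ at the earlier levels and maximizes $\psi$ at level~$l$. By
(\ref{psi}),
\[
f_{\beta'}(p)-f_\beta(p)>W^{d-l}\bigl(\eps-2Z(W^{-1}+W^{-2})\bigr)\ge\eps/2,
\]
a contradiction.
\endproof

Whenever we use this proposition, $\eps$ is a constant, and the cuts and the
coordinates of $p$ are bounded by a polynomial in~$n$. Then $Z$, $W$, and the
coefficients of $f_\beta$ can also be taken to be polynomially bounded.

\section{Games that require long communication}
\label{s-hard}

We begin in Section~\ref{s-two} with the simple case of two rows.
Section~\ref{s-wires} introduces the communication problem behind all other
lower bounds, and draws it as a flow. Section~\ref{s-color} turns the flow into
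colorings of the plane and of space, and Section~\ref{s-four} turns these into
games with three and four rows. Section~\ref{s-many} shows how to exploit
further rows, and completes the proof of the main theorem.

\subsection{Two rows}
\label{s-two}

In the \emph{connectivity problem}, player~2 has a path of distinct elements
$v_0,\ldots,v_r$ of $[n]$ with $v_0=1$ and $v_r=2$. Player~1 has a map
$\ell\colon[n]\to\{1,2\}$ with $\ell(1)=2$ and $\ell(2)=1$. They have to find
two consecutive elements of the path with different values of~$\ell$. This
takes $\Omega(\log^2n)$ bits, as shown by Karchmer and Wigderson (1990) for
deterministic and by Raz and Wigderson (1989) for randomized protocols. (The
randomized bound also follows from the lifting theorem of G\"o\"os, Pitassi,
and Watson 2017, applied to binary search.)

\begin{proposition}
\label{p-two}
A randomized protocol for nondegenerate $2\times n$ unit vector games needs
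$\Omega(\log^2n)$ bits.
\end{proposition}

\proof
Give column $j$ the label $\ell(j)$. In $B$, let column $v_h$ have the entries
$-h^2$ and $2hr-h^2$, and let all other columns have entries~$-1$. Column $v_h$
earns $(rx_2)^2-(rx_2-h)^2$. So the best responses to $x$ are the one or two
columns $v_h$ with $h$ nearest to $rx_2$. The best response to row~$1$ is
$v_0$ alone, and that to row~$2$ is $v_r$ alone. The game is therefore
nondegenerate, and by (\ref{key}) neither row is played alone in equilibrium.
Again by (\ref{key}), the equilibrium support of player~2 consists of two
consecutive elements of the path with different labels.
\endproof

\subsection{Mismatches and wires}
\label{s-wires}

In the \emph{mismatch problem} of size $k$, player~1 has sets
$S,T\subseteq[k]$ with $|S|=|T|+1$, and player~2 has a permutation $\pi$
of~$[k]$. A \emph{mismatch} is an element $u$ for which exactly one of
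$u\in S$ and $\pi(u)\in T$ holds. A mismatch exists by counting, and player~2
has to find one. The following is a variant of the lower bound for matchings by
Raz and Wigderson (1992), and is proved by their method.

\begin{proposition}
\label{p-mismatch}
A randomized protocol for the mismatch problem needs $\Omega(k)$ bits.
\end{proposition}

\proof
Let $h=\lfloor(k-1)/2\rfloor$. Deciding with bounded error whether sets
$E,F\subseteq[h]$, held by the two players, are disjoint takes $\Omega(h)$ bits
(Kalyanasundaram and Schnitger 1992). Let $T=\{2i-1\mid i\in E\}$ and
$S=T\cup\{k\}$. Let $\pi$ exchange $2i-1$ and $2i$ for $i\in F$ and fix all
other elements. Call a mismatch \emph{positive} if it belongs to~$S$. The
positive mismatches are $k$ and the numbers $2i-1$ for $i\in E\cap F$. If $E$
and $F$ are disjoint, then $k$ is the only mismatch.

The players draw shared uniformly random permutations $\sigma,\tau$ and run the
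protocol on the instance $(\sigma S,\tau T,\tau\pi\sigma^{-1})$. If $E$ and $F$
are disjoint, its output is $\sigma(k)$ with probability at least~$2/3$.
Otherwise, let $u\ne k$ be a positive mismatch of $(S,T,\pi)$. Exchange the
values of $\sigma$ at $k$ and $u$, and those of $\tau$ at $\pi(k)$
and~$\pi(u)$. This is an involution on the pairs $(\sigma,\tau)$ that changes
$\sigma(k)$ but not the instance. So the output is $\sigma(k)$ with probability
at most~$1/2$. A constant number of repetitions distinguishes the two cases.
\endproof

The equation $|S|=|T|+1$ is a global condition. We replace it by local
conservation of flow, using the superconcentrators of Valiant (1976). For
each $k$, there is an acyclic digraph with $O(k)$ edges, with $k+1$ sources
called \emph{inputs} and $k+1$ sinks called \emph{outputs}, in which any $r$
inputs and any $r$ outputs are joined by $r$ vertex-disjoint paths. We may
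assume that all degrees are at most three. For this, replace each vertex by a
directed path, and attach to it first the incoming and then the outgoing edges,
one at a time. Fix such a digraph, and number both its inputs and its outputs
$0,\ldots,k$. Player~1 chooses disjoint paths from the inputs $T\cup\{0\}$ to
the outputs~$S$.

We draw the digraph in a square \emph{grid} of $N\times N$ \emph{tiles}, where
$N=O(k)$. Each vertex gets its own horizontal line of tiles. Input~$0$ gets the
lowest line, and the outputs lie above all other vertices. The leftmost
vertical line is reserved. Then each edge gets its own vertical line, and to
the right of these, so does each input $v\in[k]$. We leave an unused line
between any two used ones, and along the top and right border. The
\emph{nodes} of the drawing are certain tiles, and the \emph{wires} are
straight segments between nodes, as follows.
\begin{itemize}
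\item The bottom left tile is a node.
\item For each edge, a wire on its vertical line joins the horizontal lines of
its two ends. Both ends of the wire are nodes.
\item For each $u\in[k]$, a wire on the vertical line of input $v=\pi(u)$ joins
the horizontal lines of output $u$ and input~$v$. Both ends are nodes, and the
upper one is called~$\nu_u$.
\item Consecutive nodes on a horizontal line are joined by a wire.
\end{itemize}
All other tiles are \emph{plain}. A horizontal and a vertical wire may cross in
a plain tile. Every line has at most four nodes. The only nodes whose positions
depend on $\pi$ are the $\nu_u$. These tiles are pairwise disjoint, and each is
the rightmost node on its horizontal line and the top node on its vertical
line.

Now send one unit of flow along each path of player~1. The flow for input~$0$
enters the bottom left tile from below. The flow for input $v\in T$ starts at
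the top of the vertical wire of~$v$. The flow for output $u\in S$ ends
at~$\nu_u$. Counted rightwards or upwards, the flow on every wire is $-1$, $0$,
or~$1$. If a wire is identified by its line and its rank on that line, then its
flow depends only on $S$ and~$T$. Flow is conserved in every tile, except in
the tiles $\nu_u$ where $u$ is a mismatch. We call these tiles \emph{faulty}.

A \emph{pattern} is a tuple $(\wl,\wrt,\wb,\wt)\in\{-1,0,1\}^4$ of flows
through the left, right, bottom, and top side of a tile such that
$\wl+\wb=\wrt+\wt$. Every tile that is not faulty has a pattern. To each tile
$\nu_u$ we assign two patterns, in both of which an amount $w$ enters from the
left and leaves at the bottom. In the \emph{horizontal pattern}, $w=1$ if
$u\in S$. In the \emph{vertical pattern}, $w=1$ if $\pi(u)\in T$. Otherwise
$w=0$. Unless $\nu_u$ is faulty, both are equal to its actual pattern.

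\subsection{Colorings of the plane and of space}
\label{s-color}

Divide each tile into $9\times9$ unit squares called \emph{cells}, numbered
$(a,b)$ with $0\le a,b\le8$ from left to right and from bottom to top. Place
the grid in the plane with its bottom left corner at $(-5,0)$. Let
$\rho(0),\ldots,\rho(8)$ be the numbers
$0,0,\frac16,\frac26,\frac36,\frac46,\frac56,1,1$. For a tile with pattern
$(\wl,\wrt,\wb,\wt)$, let
\[
\phi(a,b)=\wb\,\rho(a)-\wl\,\rho(b)+(\wl-\wrt)\,\rho(a)\rho(b).
\]
Cell $(a,b)$ gets the \emph{color} $\chi\in\{1,2,3\}$ that is congruent to
$\lfloor3\phi(a,b)\rfloor$ modulo~$3$. For $\nu_u$ we use the horizontal
pattern. A cell outside the grid gets color $3$ if it lies in the half-plane
$p_2\ge0$. Otherwise it gets color $1$ if it lies in $p_1\le0$, and color $2$
if it lies in $p_1\ge0$.

Along the bottom, top, left, and right side of a tile, $\phi$ is congruent
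modulo~$1$ to $\wb\rho(a)$, $\wt\rho(a)$, $-\wl\rho(b)$, and $-\wrt\rho(b)$,
respectively. So the colors along a side depend only on the flow through it.
They are all $3$ if that flow is zero, and they read $333112233$ for an upward
flow of~$1$. The $2\times2$ cells in each corner of a tile have color~$3$.
Cells are closed, and a point \emph{meets} the colors of the cells that
contain it.

\begin{proposition}
\label{p-plane}
An integer point that is not in a faulty tile meets at most two colors. If it
is also not in the interior of the grid, then it meets both $1$ and $2$ only if
$p_1=0$ and $p_2\le0$.
\end{proposition}

\proof
The slope of $\phi$ with respect to $\rho(a)$ lies between $\wb$ and $\wt$, and
that with respect to $\rho(b)$ lies between $-\wl$ and $-\wrt$. So the values
of $\phi$ on the four cells around an interior point of a tile differ by at
most $1/3$, and give at most two colors. Around a point on a side shared by two
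tiles that are not faulty, the two cells of one tile have the same colors as
the two cells of the other. A corner of four tiles meets only color~$3$.

The cells along the border of the grid have color $3$, except where the flow
enters. There, color $1$ lies to the left of the origin and color $2$ to its
right, in agreement with the cells below. This proves the second claim. A point
with $p_1=0$ and $p_2\le0$ does not meet color $3$, which completes the proof
of the first.
\endproof

Next we color space with four colors. Cut it at $p_3=0,1,2,3,4$ into six
\emph{layers}, numbered $0,\ldots,5$ from below. For a cell of a plain tile,
let $\chi_H$ be the color that it would have without the vertical flow through
the tile, and $\chi_V$ its color without the horizontal flow. The six closed
pieces of space that project to a cell are colored by the following
\emph{stacks}.
\[
\begin{array}{l|cccccc}
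\text{cell}\qquad\qquad\text{layer:}&0&1&2&3&4&5\\ \hline
\text{outside the grid}&4&\chi&\chi&\chi&\chi&\chi\\
\text{in a plain tile}&4&\chi_H&3&4&\chi_V&3\\
\text{in a node, }b\in\{0,8\}&4&4&4&4&\chi&3\\
\text{in a node, }a\in\{0,8\},~b\notin\{0,8\}&4&\chi&3&3&3&3\\
\text{in a node, otherwise}&4&\chi&\chi&\chi&\chi&3
\end{array}
\]
For $\nu_u$, we compute $\chi$ from the horizontal pattern in layers $1,2,3$
and from the vertical pattern in layer~$4$. Thus horizontal wires run in
layer~$1$ and vertical wires in layer~$4$. Each has color $4$ beneath it and
color $3$ above it, and the nodes connect the two layers.

\begin{proposition}
\label{p-space}
If an integer point $p$ meets all four colors, then $(p_1,p_2)$ is in a faulty
tile.
\end{proposition}

\proof
Suppose that $\bar p=(p_1,p_2)$ is not in a faulty tile. The point $p$ lies in
one layer or in two consecutive ones, and meets the colors that the four cells
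around $\bar p$ have there. By Proposition~\ref{p-plane}, $\chi$ takes at most
two values on these cells.

First, let $\bar p$ be interior to a plain tile. Then $\chi_H$ and $\chi_V$
also take at most two values each, because they come from patterns. Of any two
consecutive layers, one has a single color, so $p$ meets at most three.

Note that a plain tile has $\chi_H=\chi$ and $\chi_V=3$ along its left and
right side, and $\chi_H=3$ and $\chi_V=\chi$ along its top and bottom side. In
all remaining cases, $p$ can therefore meet color $1$ or $2$ only if $\chi$
takes that value.

Second, let $\bar p$ be any other interior point of the grid. If it is within
distance one of a corner of a tile, then $\chi=3$ on all four cells. Otherwise,
the four stacks all belong to one of the following pairs:
\[
\begin{array}{lll}
\text{inside a node:}&(4,\chi,\chi,\chi,\chi,3),&(4,\chi,3,3,3,3);\\
\text{inside a node:}&(4,\chi,\chi,\chi,\chi,3),&(4,4,4,4,\chi,3);\\
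\text{on a vertical side:}&(4,\chi,3,3,3,3),&(4,\chi,3,4,3,3);\\
\text{on a horizontal side:}&(4,4,4,4,\chi,3),&(4,3,3,4,\chi,3).
\end{array}
\]
In each pair, two consecutive layers that contain an entry $\chi$ contain at
most one of the entries $3$ and~$4$. So $p$ meets at most three colors.

Third, let $\bar p$ not be interior to the grid. If $p$ meets $1$ and $2$, then
$p_1=0$ and $p_2\le0$. The four cells then have $\chi\ne3$, and their stacks
are $(4,\chi,\chi,\chi,\chi,\chi)$ or $(4,4,4,4,\chi,3)$ because the bottom
left tile is a node. Color $3$ occurs only in layer $5$ and color $4$ only in
layers $0$ to $3$, so $p$ does not meet both.
\endproof

The point of the coloring of space is that it consists of only $O(k)$ boxes,
and that it separates the inputs of the two players.

\begin{proposition}
\label{p-slice}
There is a slicing of space into the six layers, of each layer into $9N+2$
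strips, and of each strip into at most $50$ boxes, such that each box has a
single color. The positions of the cuts depend only on~$\pi$. The number of
boxes in each strip is fixed, and the color of the $r$th box of a given strip
depends only on $S$ and~$T$.
\end{proposition}

\proof
Cut layer $4$ at $p_1=-5,\ldots,9N-5$, so that its strips follow the vertical
lines. Cut the other layers at $p_2=0,\ldots,9N$, so that their strips follow
the horizontal lines. In the remaining coordinate, cut each strip at $0$, at
the two borders of the grid, and at the ten cell borders of each node that it
passes through. These are at most $43$ cuts. Each box outside the grid has a
single color. So does each box within a run of plain tiles, because the flow
along such a run is constant.

Consider the tile $\nu_u$. Wherever $\pi$ places it, it is the last node on
both of its lines, and has plain tiles before and after it. So the number and
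order of the boxes in each strip do not depend on~$\pi$. In layers other than
$4$, the strips through $\nu_u$ belong to the line of output $u$, and their
colors in $\nu_u$ depend only on whether $u\in S$. In layer $4$, they belong to
the line of some input $v$, and their colors in $\nu_u$ depend only on whether
$v\in T$. All other colors are determined by the flows on the wires.
\endproof

\subsection{Three and four rows}
\label{s-four}

For $m=4$, we identify the simplex $X$ with a tetrahedron in space. Let
\[
g_1=p_1+p_2-p_3,\qquad g_2=-p_1+p_2-p_3,\qquad g_3=-2p_2-p_3,\qquad g_4=3p_3.
\]
For $m=3$, we use the colored plane and $g_1,g_2,g_3$ with $p_3=0$. In both
cases, $p\mapsto(g_1,\ldots,g_m)$ is a linear bijection onto the vectors with
sum zero. Inspection shows that $g_i\le0$ at all points of color $i$ outside
the grid (for $m=4$, outside the product of the grid with $[0,4]$). So there is
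a number $R=O(k)$, independent of $S,T,\pi$, such that $g_i\le R$ at all points
within distance $1/4$ of color~$i$. For $x\in X$, define the point $p(x)$ by
\begin{equation}
\label{px}
x_i=\frac1m+\frac{g_i(p(x))}{13R}\qquad(1\le i\le m).
\end{equation}
The map $x\mapsto p(x)$ is affine, and the coordinates of $p(x)$ are $O(k)$.
Call $x$ \emph{covered} if $p(x)$ is within distance $1/4$ of color $i$ for
every $i$ with $x_i>0$.

\begin{proposition}
\label{p-covered}
Let $m=3$ or $m=4$. From a covered point $x$, player~2 can determine a
mismatch.
\end{proposition}

\proof
By (\ref{px}), every positive $x_i$ is at most $1/m+1/13<1/(m-1)$. Hence all
$x_i$ are positive, and $p(x)$ is within distance $1/4$ of every color. If a
number is within $1/4$ of a closed interval with integer or infinite endpoints,
then each integer nearest to it lies in that interval. Rounding $p(x)$
therefore gives an integer point that meets all $m$ colors. By
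Proposition~\ref{p-plane} or~\ref{p-space}, its first two coordinates lie in a
faulty tile. Player~2 knows the positions of the disjoint tiles $\nu_u$, and so
finds~$u$.
\endproof

\begin{theorem}
\label{t-four}
A randomized protocol needs $\Omega(\sqrt n)$ bits to solve nondegenerate
$3\times n$ unit vector games, and $\Omega(n)$ bits to solve nondegenerate
$4\times n$ unit vector games.
\end{theorem}

\proof
Let $m=4$. The game has one column for each of the $O(k)$ boxes $\beta$ in
Proposition~\ref{p-slice}, named by its layer, its strip, and its rank in the
strip. The label of the column is the color of the box, which player~1 knows.
Let $B_{i\beta}=f_\beta(p(e_i))$, with $f_\beta$ as in (\ref{f}) for
$\eps=1/4$. Player~2 knows these payoffs, and column $\beta$ earns
$f_\beta(p(x))$ against $x\in X$. Pad the game to $n$ columns and apply
Proposition~\ref{p-round} with $\eta=1/8$.

In an equilibrium $(x,y)$, every played box is within distance $1/4$ of $p(x)$
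by Proposition~\ref{p-box}. By (\ref{key}), $x$ is covered. A protocol for the
game thus solves the mismatch problem, by Proposition~\ref{p-covered}. We can
take $k=\Omega(n)$, so Proposition~\ref{p-mismatch} gives the bound.

For $m=3$, slice the plane along all cell borders of the grid into $(9N+2)^2$
boxes. Their positions are fixed, but their colors may depend on~$\pi$. For a
given tile, $\pi$ only decides among at most five cases. Either the tile is one
of the $\nu_u$, or it is not, and then the horizontal wire and the vertical
wire that end in such a node may each pass through it or not. Player~2 knows
which case applies, and player~1 knows the colors in each case. Create five
columns for each box, labeled with its colors in these cases. Player~2 gives
the applicable column the payoffs $f_\beta(p(e_i))$, and the other four very
low payoffs. The rest of the argument is unchanged, now with $O(k^2)$ columns.
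\endproof

\subsection{Many rows}
\label{s-many}

With $m$ rows, a single label can hold the colors of $\Theta(\log m)$ boxes.
The game then has to locate the box that contains a point, and to extract its
color from the label. We do this with a constant number of ``gates''. The
balancing of gates and the use of several sample points are adapted from
Daskalakis, Goldberg, and Papadimitriou (2009). Splitting the address of an
object between a row and a column is also used by G\"o\"os and Rubinstein
(2018).

Partition the rows and the columns among $G\ge2$ \emph{gates}, each with at
least one row and one column. For $x\in X$, let $\mu_g$ be the total
probability of the rows of gate~$g$. If all $\mu_g$ are positive, define the
\emph{state} $\xi$ by $\xi_i=x_i/\mu_g$ for each row $i$ of gate~$g$. It is a
probability distribution on the rows of each gate. Each column $j$ has a
\emph{score} $\sum_ic_{ij}\xi_i$, where $|c_{ij}|\le Z$ for some $Z\ge1$. Any
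affine function of the state can be written in this way. For $0<\eta\le1$, let
$M=G^2Z(2GZ+1)/\eta$ and
\begin{equation}
\label{gates}
B_{ij}=\begin{cases}
Gc_{ij}-M&\text{if $i$ and $j$ belong to the same gate,}\\
Gc_{ij}&\text{otherwise.}
\end{cases}
\end{equation}

\begin{proposition}
\label{p-gates}
Let $B$ be as in $(\ref{gates})$. Suppose that every gate $g$ with $\mu_g>0$
has a column that is an $\eta$-best response to~$x$. Then all $\mu_g$ are
positive, and the score of every $\eta$-best response is within $3\eta$ of the
highest score in its gate.
\end{proposition}

\proof
Let $\mu_g$ be largest, and compare an $\eta$-best response in gate $g$ with a
column of any gate~$g'$. This gives $M(\mu_g-\mu_{g'})\le2GZ+1$. The numbers
$\mu_{g'}$ have mean $1/G$, so $|G\mu_{g'}-1|\le\eta/(GZ)<1$ for all~$g'$.
Hence they are positive, and $\sum_iGc_{ij}x_i$ differs from the score of $j$
by at most~$\eta$. The remaining part of the payoff is the same for all columns
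of a gate.
\endproof

\begin{proposition}
\label{p-many}
For $4\le m\le n$, a randomized protocol needs $\Omega(n\log m)$ bits to solve
nondegenerate $m\times n$ unit vector games.
\end{proposition}

\proof
For $m<200$, this follows from Theorem~\ref{t-four} by padding. Let $m\ge200$,
and let $n$ be large. For integers $q$ and $h$ to be chosen below, take the
largest $k$ with $9N+2\le qh$, so that $k=\Omega(qh)$. Divide the strips of
each layer $\lambda$ in Proposition~\ref{p-slice} into at most $q$ groups of at
most $h$ consecutive strips. Call the $i$th group the \emph{block}
$(\lambda,i)$. A box is then given by its block, the number $j\le h$ of its
strip in the block, and its rank $r\le50$ in the strip. Let the \emph{word} of
$(\lambda,j,r)$ be the element of $[4]^q$ whose $i$th letter is the color of
box $(j,r)$ in block $(\lambda,i)$, or $1$ if there is no such box. Player~1
knows all words.

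The game has $40$ gates. Gate $0$ has rows and columns $1,\ldots,4$, and column
$c$ has row $c$ as its label. Its state $\xi^0$ defines a point $p=p(\xi^0)$ by
(\ref{px}) for four rows. The thirteen \emph{samples} are
\[
p^t=p+(t/52)\,\1\qquad(1\le t\le13).
\]
They lie within distance $1/4$ of~$p$. Let $\eps=1/105$ and $\eta=\eps/6$. We
use one weight $W$ in (\ref{f}) that is large enough for all slicings below.
For each $t$ there are three gates.

\emph{Gate $(t,1)$ finds the block.} It has one row and one column for each
block, and that row is the label of that column. The blocks form a slicing of
depth two. The score of a block is its function (\ref{f}), evaluated at~$p^t$.

\emph{Gate $(t,2)$ finds the box within the block.} Its columns are the triples
$(\lambda,j,r)$, its rows are the elements of $[4]^q$, and the label of a
column is its word. The strips and boxes of one block form a slicing of depth
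two, if we ignore $p_3$ and extend the first and last strip to infinity. The
function (\ref{f}) of box $(j,r)$ in a block $\gamma$ of layer $\lambda$ has
the form
\[
a_{\lambda jr}\T\,p+\kappa_{\gamma,\lambda jr}\,,
\]
where the gradient $a_{\lambda jr}$ does not depend on $\gamma$, as noted after
(\ref{f}). If $\gamma$ is not in layer $\lambda$ or has no box $(j,r)$, let
$\kappa_{\gamma,\lambda jr}$ be a very low number of polynomial size. The score
of column $(\lambda,j,r)$ is
$a_{\lambda jr}\T\,p^t+\sum_\gamma\xi_\gamma\,\kappa_{\gamma,\lambda jr}$,
where $\gamma$ runs over the rows of gate $(t,1)$.

\emph{Gate $(t,3)$ reads off the color.} Its rows are the colors $c\in[4]$. Its
columns are the pairs $(i,c)\in[q]\times[4]$, with label~$c$. The score of
$(i,c)$ is the sum of two probabilities under $\xi$: that gate $(t,1)$ shows a
block with number $i$, and that gate $(t,2)$ shows a word with $i$th
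letter~$c$.

Finally, the score of column $c$ in gate $0$ is the sum over $t$ of the
probabilities under $\xi$ of row $c$ in gate $(t,3)$. All scores are affine in
$\xi$, have polynomially bounded coefficients, and are known to player~2. All
labels are known to player~1.

There are at most $4+13(6q+4^q+4)$ rows and $4+13(10q+300h)$ columns. Choose
the largest $q$ for which the first number is at most $m$, and let
$h=\lfloor n/8000\rfloor$. Then the second number is at most $n$, and
$k=\Omega(n\log m)$. Define $B$ by (\ref{gates}), pad the game to size
$m\times n$, and apply Proposition~\ref{p-round}.

Consider an equilibrium. Each column has its label in its own gate, so by
(\ref{key}) Proposition~\ref{p-gates} applies. Hence the state is defined, and
in each gate it is supported on labels of columns whose scores are within
$3\eta=\eps/2$ of the highest.

Call $t$ \emph{good} if every coordinate of $p^t$ has distance more than $\eps$
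from the integers. In each coordinate, two samples differ by a number between
$1/52$ and $12/52$, and $1/52>2\eps$. So each coordinate excludes at most one
$t$, and at most three values of $t$ are not good. Let $t$ be good. Then any
box of a slicing that is within distance $\eps$ of $p^t$ contains $p^t$ in its
interior. By Proposition~\ref{p-box}, gate $(t,1)$ shows with probability one
the block $(\lambda,i)$ that contains~$p^t$. By the same proposition, the only
played column of gate $(t,2)$ is that of the box that contains~$p^t$. The $i$th
letter of its word is the color $c$ at~$p^t$. In gate $(t,3)$, column $(i,c)$
then has score $2$ and all other columns have score at most~$1$. So this gate
shows $c$ with probability one.

The four scores in gate $0$ add up to~$13$. If $\xi^0_c>0$, then column $c$ has
score at least $13/4-\eps/2>3$. Some good sample therefore has color $c$, and
$p$ is within distance $1/4$ of that color. This shows that $\xi^0$ is covered.
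Propositions~\ref{p-covered} and~\ref{p-mismatch} complete the proof.
\endproof

\begin{theorem}
\label{t-main}
Let $2\le m\le n$. The number of bits needed to solve nondegenerate $m\times n$
unit vector games is $\Theta(\log^2n)$ if $m=2$, is $\Omega(\sqrt n)$ and
$O(\sqrt n\log n)$ if $m=3$, and is $\Theta(n\log m)$ if $m\ge4$. The upper
bounds are achieved by deterministic protocols. The lower bounds hold for
randomized protocols, even if the entries of $B$ are integers of $O(\log n)$
bits.
\end{theorem}

\proof
The upper bounds for $m\le3$ are Theorem~\ref{t-upper}. For $m\ge4$, player~1
sends all labels, and player~2 replies with two supports, using $m+n$ bits. The
lower bounds are Proposition~\ref{p-two}, Theorem~\ref{t-four}, and
Proposition~\ref{p-many}. In their proofs $\eta$ is a constant and all payoffs
are polynomially bounded, which gives the stated size of the entries.
\endproof

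If the columns of $A$ need not be unit vectors, then a word can be written into
a column letter by letter, so that $q$ can be proportional to~$m$.

\begin{theorem}
\label{t-general}
Let $4\le m\le n$. Solving the class of all $m\times n$ games, degenerate or
not, in which $A$ has entries in $\{0,1,2\}$ takes $\Theta(mn)$ bits, for both
deterministic and randomized protocols.
\end{theorem}

\proof
For the upper bound, player~1 sends~$A$. For the lower bound we may assume
$m\ge200$, and change the game in Proposition~\ref{p-many} as follows. Gate
$(t,2)$ has a single row, which is the label of all its columns. Gate $(t,3)$
has rows $(i,c)\in[q]\times[4]$ and columns $i\in[q]$. Column $i$ has all four
rows $(i,c)$ as labels, and its score is the probability that gate $(t,1)$
shows a block with number~$i$. For the scores of gate $0$, row $(i,c)$ counts
as color~$c$. In $A$, every column has entry $2$ in the rows that are its
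labels. In addition, a column of gate $(t,2)$ has entry $1$ in row $(i,c)$ of
gate $(t,3)$ if $c$ is the $i$th letter of its word. All other entries are
zero. There are at most $17+130q$ rows and $4+91q+3900h$ columns. So we can
take $q=\lfloor m/200\rfloor$ and $h$ as before, and $k=\Omega(mn)$.

Let $\omega>0$ be the payoff to player~1 in an equilibrium. The single row of
gate $(t,2)$ earns at most $\omega$, so the columns of that gate have total
probability at most $\omega/2$. Hence row $(i,c)$ of gate $(t,3)$ can earn
$\omega$ only if column $i$ of that gate is played. So (\ref{key}) still holds,
and Proposition~\ref{p-gates} applies. Let $t$ be good. As before, exactly one
column of gate $(t,2)$ is played, namely that of the box containing~$p^t$. In
gate $(t,3)$, only the column $i$ that is the number of its block is played.
Among the four rows $(i,c)$, the one with the color at $p^t$ earns strictly
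more than the others, so it is the only played row of its gate. The proof ends
as before.
\endproof

We end by returning to the polytopes of Savani and von Stengel (2016). Let $m$
be even, and let $P$ be a dual cyclic polytope with $m+n$ facets. In their
cyclic order, the facets $x_i=0$ with labels $i=1,\ldots,m$ come first. The
facets of the columns $j$, with labels $\ell(j)$, follow in an order that only
player~2 needs to know. By the evenness condition of Gale (1963), the vertices
of $P$ are given by the unions of $m/2$ disjoint pairs of cyclically
consecutive facets. An equilibrium corresponds to such a vertex, other than
$\0$, whose facets have all $m$ labels. Casetti, Merschen, and von Stengel
(2010) find one by solving a matching problem, and V\'egh and von Stengel
(2015) do so in near-linear time. When $n$ is much larger than $m$, most labels
need not even be read.

\begin{proposition}
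\label{p-cyclic}
For such a game, an equilibrium can be found by reading at most
$\frac m2\lceil\log(n+1)\rceil$ labels, and hence, for $m\le n$, with
$O(m\log^2n)$ bits.
\end{proposition}

\proof
Going around the cycle from facet $m$ through the $n$ columns to facet $1$, the
labels start with $m$ and end with~$1$. For each odd $i<m$, binary search finds
on this stretch two consecutive facets, one with a label greater than $i$ and
one with a label at most~$i$. Form a multigraph on $[m]$ that consists of the
path $1,2,\ldots,m$ and, for each distinct pair of facets found, an edge
between its two labels. It has the perfect matching
$\{1,2\},\ldots,\{m-1,m\}$, and by construction none of these edges is a
bridge. By a theorem of Kotzig (1959), a perfect matching that is unique
contains a bridge. So there is a second perfect matching, which must use one of
the pairs found. Its edges are pairs of consecutive facets with $m$ distinct
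labels. These pairs are therefore disjoint, and define a vertex other than $\0$
that has all labels.
\endproof

Dual cyclic polytopes have the largest possible number of vertices. So the
linear bound for four rows is not caused by the number of vertices alone. For
three rows, it remains open whether the factor $\log n$, which the protocol
spends on naming each edge that it tests, can be avoided.

\section*{References}
\frenchspacing
\parindent=-2em\advance\leftskip by2em
\parskip=.3ex
\small
\hskip\parindent
Babichenko, Y., and A. Rubinstein (2017),
``Communication complexity of approximate Nash equilibria,''
\textit{Proc. 49th Symp. Theory of Computing (STOC)}, 878--889.

Balthasar, A. V. (2009),
\textit{Geometry and Equilibria in Bimatrix Games},
PhD Thesis, London School of Economics.

Casetti, M. M., J. Merschen, and B. von Stengel (2010),
``Finding Gale strings,''
\textit{Electronic Notes in Discrete Mathematics} 36, 1065--1072.

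Chen, X., and X. Deng (2009),
``On the complexity of 2D discrete fixed point problem,''
\textit{Theoretical Computer Science} 410, 4448--4456.

Conitzer, V., and T. Sandholm (2004),
``Communication complexity as a lower bound for learning in games,''
\textit{Proc. 21st International Conference on Machine Learning (ICML)}.

Daskalakis, C., P. W. Goldberg, and C. H. Papadimitriou (2009),
``The complexity of computing a Nash equilibrium,''
\textit{SIAM Journal on Computing} 39, 195--259.

Friedl, K., G. Ivanyos, M. Santha, and Y. F. Verhoeven (2009),
``On the black-box complexity of Sperner's lemma,''
\textit{Theory of Computing Systems} 45, 629--646.

Gale, D. (1963),
``Neighborly and cyclic polytopes,'' V. Klee, ed.,
\textit{Convexity, Proc. Symposia in Pure Mathematics} 7, 225--232.

Ganor, A., Karthik C. S., and D. P\'alv\"olgyi (2021),
``On communication complexity of fixed point computation,''
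\textit{ACM Transactions on Economics and Computation} 9; arXiv:1909.10958.

Goldberg, P. W., and F. J. Marmolejo-Coss\'io (2018),
``Learning convex partitions and computing game-theoretic equilibria from best
response queries,'' arXiv:1807.06170.

G\"o\"os, M., T. Pitassi, and T. Watson (2017),
``Query-to-communication lifting for BPP,''
\textit{Proc. 58th Symp. Foundations of Computer Science (FOCS)}, 132--143.

G\"o\"os, M., and A. Rubinstein (2018),
``Near-optimal communication lower bounds for approximate Nash equilibria,''
\textit{Proc. 59th Symp. Foundations of Computer Science (FOCS)};
arXiv:1805.06387.

Hart, S., and Y. Mansour (2010),
``How long to equilibrium? The communication complexity of uncoupled
equilibrium procedures,''
\textit{Games and Economic Behavior} 69, 107--126.

Kalyanasundaram, B., and G. Schnitger (1992),
``The probabilistic communication complexity of set intersection,''
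\textit{SIAM Journal on Discrete Mathematics} 5, 545--557.

Karchmer, M., and A. Wigderson (1990),
``Monotone circuits for connectivity require super-logarithmic depth,''
\textit{SIAM Journal on Discrete Mathematics} 3, 255--265.

Kotzig, A. (1959),
``On the theory of finite graphs with a linear factor II'' (in Slovak),
\textit{Matematicko-Fyzik\'alny \v{C}asopis} 9, 136--159.

Lemke, C. E., and J. T. Howson, Jr. (1964),
``Equilibrium points of bimatrix games,''
\textit{Journal of the Society for Industrial and Applied Mathematics} 12,
413--423.

Lipton, R. J., and R. E. Tarjan (1979),
``A separator theorem for planar graphs,''
\textit{SIAM Journal on Applied Mathematics} 36, 177--189.

McLennan, A., and R. Tourky (2010),
``Imitation games and computation,''
\textit{Games and Economic Behavior} 70, 4--11.

Papadimitriou, C. H. (1994),
``On the complexity of the parity argument and other inefficient proofs of
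existence,''
\textit{Journal of Computer and System Sciences} 48, 498--532.

Raz, R., and A. Wigderson (1989),
``Probabilistic communication complexity of Boolean relations,''
\textit{Proc. 30th Symp. Foundations of Computer Science (FOCS)}, 562--567.

Raz, R., and A. Wigderson (1992),
``Monotone circuits for matching require linear depth,''
\textit{Journal of the ACM} 39, 736--744.

Savani, R., and B. von Stengel (2016),
``Unit vector games,''
\textit{International Journal of Economic Theory} 12, 7--27; arXiv:1501.02243.

Valiant, L. G. (1976),
``Graph-theoretic properties in computational complexity,''
\textit{Journal of Computer and System Sciences} 13, 278--285.

V\'egh, L. A., and B. von Stengel (2015),
``Oriented Euler complexes and signed perfect matchings,''
\textit{Mathematical Programming Series B} 150, 153--178.

von Stengel, B. (2002),
``Computing equilibria for two-person games,''
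R. J. Aumann and S. Hart, eds.,
\textit{Handbook of Game Theory, Vol.~3}, 1723--1759, Amsterdam: North-Holland.

\end{document}
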